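# Optimal Density Clustering at Most Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In density-based clustering, the clusters at level $\lambda$ are the connected components of the set where the density is at least $\lambda$. Known rates for locating them in Hausdorff distance assume that the density crosses the level steeply, and at a single prescribed level some such assumption is necessary. We ask what smoothness alone can guarantee if a small set of levels may be given up.

For $\beta$-Hölder densities in $d\ge2$ dimensions, we determine the minimax length of the set of levels at which estimation fails. At most levels, the level set can be located for every $\beta>0$. Its large clusters can be identified one by one if $\beta>d-1$, but not if $\beta<d-1$. The number of clusters can be found if $\beta>d$, but not if $\beta<d$. Our upper and lower bounds match up to constants, except at $\beta\in\{d-1,d\}$, where they match up to logarithmic factors. At $\beta=d$, the exponent of the optimal rate jumps from $1/(3d)$ to $1/3$.

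## 1 Introduction

A standard way to define clusters without a parametric model is as regions of high density. Following Hartigan [Har75], the clusters of a density $f$ at level $\lambda$ are the connected components of $\{f\ge\lambda\}$. These are the population targets of algorithms such as DBSCAN. Hausdorff distance is a natural measure of error for them, because an estimate that is accurate only in volume can miss an entire cluster.

Hausdorff rates have been studied extensively [Tsy97, CGR06, SSN09, CGW17, Jia17]. They rest on a slope condition: $|f(x)-\lambda|$ must grow at a prescribed rate as $x$ moves away from the boundary of the level set. Results on the number of clusters likewise require $\lambda$ to avoid the critical values of $f$ [BCP07, BMT17]. At a prescribed level, such conditions cannot be dropped. If $f$ is flat just below $\lambda$ on a large region, a statistically invisible bump creates a new cluster far from all the others.

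The level, however, is usually a tuning parameter, and nearby levels serve equally well. It therefore matters *how many* levels one density can make difficult. For very smooth densities, Sard's theorem [Sar42] says that almost every level is regular, but it gives no finite-sample bound. For rougher densities it is false [Whi35]. To our knowledge, the optimal guarantees under smoothness alone were not known in either regime. We determine them in this paper.

**Our results.** We measure an estimator by the expected length of the set of levels at which it fails. If the level is drawn uniformly from a window of width $w$, the failure probability is at most this length divided by $w$.

Given $n$ samples and a target accuracy $r$, put
$$h_0=n^{-1/(2\beta+d)},\qquad h=h_0\big(1+|\log(r/h_0)|\big)^{1/(2\beta+d)}.\tag{1}$$
Suppose $\beta\notin\{d-1,d\}$. The minimax failure lengths have the following orders.

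- For locating the level set to accuracy $r\ge h_0$, the order is $\min\{1,h^\beta/r^d\}$ (Theorem 3.1).
- For matching the clusters one to one to accuracy $r\ge h_0$, it is $\min\{1,h^{\beta-d+1}/r\}$ (Theorem 4.1).
- For either task with $r\le h_0$, it is $1$ if $\beta<d$, and $\min\{1,(h^\beta/r)^{(\beta-d)/(\beta-1)}\}$ if $\beta>d$ (Theorem 5.1).
- For counting the clusters, it is $\min\{1,h_0^{\beta-d}\}$ (Theorem 5.1).

Thresholding a kernel density estimate attains all these bounds, and Theorem 6.1 shows that no estimator does better. For a small constant failure length, the best possible accuracy is therefore as follows, where $\epsilon=(\log n/n)^{1/(2\beta+d)}$.

| | $\beta<d-1$ | $d-1<\beta<d$ | $\beta>d$ |
|---|---|---|---|
| Level set | $\epsilon^{\beta/d}$ | $\epsilon^{\beta/d}$ | $\epsilon^\beta$ |
| Individual clusters | impossible | $\epsilon^{\beta-d+1}$ | $\epsilon^\beta$ |
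| Number of clusters | impossible | impossible | exact |

At $\beta\in\{d-1,d\}$, our bounds on the failure length leave a gap of $(\log n)^{d+1}$. For $\beta\le d$, we also obtain almost sure rates at almost every fixed level (Corollary 4.1).

**Technical overview.** Each upper bound excludes a short set of levels and proves that the estimate is correct at all the others. For the level set, we tile space with cubes of diameter $r$. Whether a cube meets the level set depends only on the maximum of $f$ on the cube. Each cube thus excludes one interval, whose length is about the estimation error $h^\beta$.

Clusters are harder, because a change inside a tiny ball can join two large clusters. Excluding every level at which a local change is possible would cost $h^{\beta-d}$, which is useless for $\beta<d$. Instead, we use the fact that a large cluster must meet the boundary of a cube. We place $O((r/h)^{d-1})$ *landmarks* on each boundary, so that every component that reaches the boundary contains one. However complicated $f$ is inside the cube, the connections among $m$ landmarks change at no more than $2m$ levels. Excluding neighborhoods of these levels saves one dimension.

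For the lower bounds, we construct densities with many plateaus at different heights and hide an independent testing problem on each. To reach the threshold $d-1$, we put a bundle of thin parallel ridges on every plateau, again at different heights. Each ridge may be severed at an unknown position.

**Related work.** Estimation of level sets in measure is studied in [Pol95, RV09], and Cadre [Cad06] gives asymptotics for that loss at almost every level. The recent minimax theory of conformal highest-density sets [Ohn26] also uses a margin condition. Guarantees for the cluster tree [CD10, EBW15, WLR19] need no slope condition, but they allow an error in the level and do not bound the displacement of a cluster. We use merge heights and their stability from [EBW15]. Donoho [Don88] shows that functionals such as the number of modes admit only one-sided inference.

Excluding thresholds through a volume bound, so that points near an allowed threshold have close neighbors across it, is a technique that Charikar and Hu [CH22] use for coordinate cuts. Lemma 3.1 is a single-scale form of it for general functions. Lemma 4.1 is the local step in Yomdin's quantitative Sard theorem [Yom83]. Studying level sets through their slices goes back to the variations of Kronrod and Vitushkin (see [YC04]). Our plateau construction adapts the Cantor-type counterexamples to Sard's theorem that originate with Whitney [Whi35]. The testing argument is standard [Tsy09].

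**Paper organization.** Section 2 defines the three tasks. Sections 3 and 4 treat level sets and clusters for $r\ge h_0$. Section 5 treats finer accuracy and the number of clusters. Section 6 proves the lower bounds, and Appendix A contains auxiliary facts.

## 2 Preliminaries

Fix $d\ge2$ and $\beta,L>0$, and let $\ell=\lceil\beta\rceil-1$. The norm $\|u\|_\beta$ is the least $M$ such that all partial derivatives of $u$ of order at most $\ell$ are bounded by $M$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $M$. Let $\Sigma$ be the set of probability densities $f$ on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy $\|f\|_\beta\le L$. We observe independent samples $X_1,\dots,X_n$ from some $f\in\Sigma$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\beta,L$, and $n$ is larger than such a constant. We write $|\Lambda|$ for the Lebesgue measure of a set of levels. "Smooth" means $C^\infty$.

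For a continuous compactly supported $u$ and $\lambda>0$, let $G_u(\lambda)=\{x:u(x)\ge\lambda\}$. The *clusters* of a compact set are its connected components.

**Definition 2.1.** Two compact sets are *$r$-close* if every point of either set is within distance $r$ of a point of the other. They are *$r$-matched* if some clusters of one can be paired one to one with some clusters of the other, so that paired clusters are $r$-close and every unpaired cluster has diameter at most $r$.

**Definition 2.2.** An estimator maps the sample and a level $\lambda$ measurably to a compact set $\widehat G(\lambda)$. Define
$$\mathcal R_{\rm set}(r)=\inf_{\widehat G}\sup_{f\in\Sigma}\int_0^L\Pr\big[\widehat G(\lambda)\text{ and }G_f(\lambda)\text{ are not $r$-close}\big]\,d\lambda .$$
Define $\mathcal R_{\rm clu}(r)$ in the same way with "$r$-matched" in place of "$r$-close". Define $\mathcal R_{\rm num}$ using the event that the two sets have different numbers of clusters.

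All three risks are at most $L$, and the first two are non-increasing in $r$. We assume throughout that $1/n\le r\le1/64$.

Let $q=\max\{r/h_0,h_0/r\}$. By (1), $nh^{2\beta+d}=1+\log q$ and $h_0\le h\le h_0\sqrt q$. Hence
$$\sqrt q\le r/h\le q\quad\text{if }r\ge h_0,\qquad\qquad q\le h/r\le q^{3/2}\quad\text{if }r\le h_0.\tag{2}$$

Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Our estimator is always $G_g(\lambda)$, where
$$g(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
Its *local error* on a set $R$ is
$$e_R=h^\beta+\sup_R|g-f|+h\sup_R\|\nabla g-\nabla f\|,$$
where the last term is omitted if $\beta\le1$.

A *grid of side $s\le1$* is the usual tiling by closed cubes of side $s$. Both $f$ and $g$ vanish outside $[-1,2]^d$, so we keep only the $O(s^{-d})$ cubes that meet this box. By Lemma A.1, the cubes $Q$ of the grid satisfy
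$$\mathbb E\sum_Qe_Q\lesssim h^\beta/s^d\qquad\text{whenever }\log(2+s/h)\lesssim1+\log q.\tag{3}$$

## 3 Estimating the level set

We begin with the simplest task, which is feasible at every smoothness.

**Theorem 3.1.** *For every $\beta>0$ and $r\ge h_0$, we have $\mathcal R_{\rm set}(r)\lesssim\min\{1,h^\beta/r^d\}$.*

Take the grid of side $r/\sqrt d$. Let $\Lambda$ be the set of levels that lie within $e_Q$ of $\max_Qf$ for some cube $Q$.

**Lemma 3.1.** *If $\lambda>0$ and $\lambda\notin\Lambda$, then $G_f(\lambda)$ and $G_g(\lambda)$ are $r$-close.*

*Proof.* For every $Q$, the numbers $\max_Qf$ and $\max_Qg$ differ by at most $e_Q$, so they lie on the same side of $\lambda$. The two level sets therefore meet the same cubes, and each cube has diameter $r$. ∎

*Proof of Theorem 3.1.* We have $|\Lambda|\le2\sum_Qe_Q$. By (2) and (3), $\mathbb E|\Lambda|\lesssim h^\beta/r^d$. Apply Lemma 3.1 and Fubini's theorem. ∎

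## 4 Estimating the clusters

Two sets can be close while their clusters are very different. This section proves the following guarantee for the clusters themselves.

**Theorem 4.1.** *For every $\beta>0$ and $r\ge h_0$, we have $\mathcal R_{\rm clu}(r)\lesssim\min\{1,h^{\beta-d+1}/r\}$.*

The bound is trivial if $\beta\le d-1$. We assume $\beta>d-1$ in its proof, so $f$ is continuously differentiable.

We again use the grid of side $r/\sqrt d$. A *face* is a closed face of one of its cubes, of any dimension from $0$ to $d-1$. For an axis-parallel cube $R$ of any dimension, $\nabla_R$ denotes the gradient along $R$. It is zero if $R$ is a point.

### 4.1 Placing landmarks

**Lemma 4.1** (after [Yom83]). *Let $\beta>1$, $\rho\le1$ and $e\ge\rho^\beta$. Let $R$ be an axis-parallel cube of dimension at most $d$ and side at most $\rho$. Then $\{x\in R:\|\nabla_Rf(x)\|\le e/\rho\}$ is covered by $O(1)$ connected subsets of $R$, on each of which $f$ varies by $O(e)$.*

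*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $\ell$ at a point of $R$. On $R$ we have $\|\nabla f-\nabla P\|\le C\rho^{\beta-1}\le Ce/\rho$. The set in question is therefore contained in
$$\{x\in R:\|\nabla_RP(x)\|^2\le((C+1)e/\rho)^2\}.$$
By Lemma A.2, this larger set has $O(1)$ components, and any two points of a component are joined within it by a path of length $O(\rho)$. Along such a path, $\|\nabla_Rf\|\le(2C+1)e/\rho$. ∎

Divide each face $\Psi$ into $O((r/h)^{d-1})$ cubes of side at most $h$. Apply Lemma 4.1 to each of them with $\rho=h$ and $e=e_\Psi$. From every nonempty connected set $\Gamma$ so obtained, choose one point $z_\Gamma$ and call it a *landmark*. For a constant $C_1\ge1$,
$$|u(x)-f(z_\Gamma)|\le C_1e_\Psi\qquad\text{for all }x\in\Gamma\text{ and }u\in\{f,g\}.\tag{4}$$

Let $Z_Q$ be the set of landmarks in the grid cube $Q$. Only $O(1)$ faces meet $Q$, so $\#Z_Q\lesssim(r/h)^{d-1}$.

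### 4.2 Excluding levels

For $z,z'\in Q$, define the *merge height*
$$m^u_Q(z,z')=\sup\Big\{\inf_Eu:\ E\subseteq Q\text{ is connected and contains }z,z'\Big\}.$$
In particular, $m_Q^u(z,z)=u(z)$. Let $\Lambda$ be the set of levels that lie within $C_1e_Q$ of $m_Q^f(z,z')$ for some $Q$ and some $z,z'\in Z_Q$.

**Lemma 4.2.** $|\Lambda|\lesssim(r/h)^{d-1}\sum_Qe_Q$.

*Proof.* Two connected sets with a common point have a connected union. Thus, for every $t$, the relation "$z=z'$ or $m^f_Q(z,z')\ge t$" is an equivalence relation on $Z_Q$. As $t$ decreases, its number of classes drops at every value that $m_Q^f$ takes on a pair of distinct landmarks. There are therefore at most $\#Z_Q$ such values. Including the pairs $z=z'$, the cube $Q$ contributes at most $2\#Z_Q$ intervals of length $2C_1e_Q$. ∎

**Lemma 4.3.** *Let $\lambda>0$ and $\lambda\notin\Lambda$.*

1. *For $u\in\{f,g\}$ and every face $\Phi$, each component of $G_u(\lambda)\cap\Phi$ contains a landmark.*
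2. *Landmarks $z,z'\in Z_Q$, possibly equal, lie in a common component of $G_f(\lambda)\cap Q$ if and only if they lie in a common component of $G_g(\lambda)\cap Q$.*

*Proof.* Let $E$ be a component of $G_u(\lambda)\cap\Phi$, and let $x$ maximize $u$ on $E$. Let $\Psi\subseteq\Phi$ be the face whose relative interior contains $x$. Then $\nabla_\Psi u(x)=0$. Otherwise $u$ would increase along a short segment in $\Psi$ starting at $x$, and this segment would lie in $E$.

It follows that $\|\nabla_\Psi f(x)\|\le e_\Psi/h$, so $x$ belongs to one of the sets $\Gamma$ constructed for $\Psi$. Choose a grid cube $Q\supseteq\Psi$. Since $\lambda\notin\Lambda$,
$$|f(z_\Gamma)-\lambda|>C_1e_Q\ge C_1e_\Psi.$$
By (4), $u-\lambda$ is either positive on all of $\Gamma$ or negative on all of $\Gamma$. It is positive because $u(x)\ge\lambda$. As $\Gamma$ is connected, $z_\Gamma\in\Gamma\subseteq E$. This proves item 1.

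For item 2, the definition gives $|m_Q^f(z,z')-m_Q^g(z,z')|\le e_Q$. Both merge heights therefore lie strictly on the same side of $\lambda$. If they lie above it, the landmarks share a component for both functions. If they lie below it, they share a component for neither. ∎

### 4.3 Matching the clusters

**Lemma 4.4.** *If $\lambda>0$ and $\lambda\notin\Lambda$, then $G_f(\lambda)$ and $G_g(\lambda)$ are $r$-matched.*

*Proof.* Fix $u\in\{f,g\}$. A *piece* is a component of $G_u(\lambda)\cap Q$ that meets $\partial Q$, for some grid cube $Q$. By Lemma 4.3(1), every piece contains a landmark, so there are finitely many pieces.

Suppose pieces from different cubes $Q,Q'$ share a point $x$. Both contain the component of $x$ in $G_u(\lambda)\cap Q\cap Q'$. Since $Q\cap Q'$ is a face, the two pieces share a landmark.

Form a graph on the landmarks in $G_u(\lambda)$, joining two of them if they lie in a common piece. By Lemma 4.3(2), this graph is the same for $u=f$ and $u=g$. For a component $Z$ of the graph, let $E_u(Z)$ be the union of the pieces that meet $Z$. These sets are compact and connected, and together they contain all the pieces. By the previous paragraph, they are pairwise disjoint.

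We claim that they are exactly the clusters of $G_u(\lambda)$ that meet a face. Let $E$ be such a cluster and let $Q$ be a cube that meets it. If $E\subseteq Q$, then $E$ is a piece. Otherwise, every component of $E\cap Q$ meets $\partial Q$, by the boundary bumping theorem for compact connected sets [Nad92, Chapter V]. Thus $E$ is a union of pieces. Being connected, it lies in a single $E_u(Z)$, and by maximality it equals that set. Conversely, each $E_u(Z)$ lies in a cluster that meets a face. This proves the claim.

Pair $E_f(Z)$ with $E_g(Z)$. Both sets contain $Z$, and each of their points shares a cube with a point of $Z$. They are therefore $r$-close. An unpaired cluster meets no face, so it lies inside one cube and has diameter at most $r$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, (2) and (3),
$$\mathbb E|\Lambda|\lesssim(r/h)^{d-1}\,h^\beta/r^d=h^{\beta-d+1}/r.$$
The theorem now follows from Lemma 4.4. ∎

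The excluded levels depend on $n$. At a logarithmic cost in accuracy, almost every level is excluded only finitely often.

**Corollary 4.1.** *Let $0<\beta\le d$ and use the bandwidth $h=(\log n/n)^{1/(2\beta+d)}$. For every $f\in\Sigma$ and almost every $\lambda>0$, the following holds almost surely for all large $n$. The sets $G_f(\lambda)$ and $G_g(\lambda)$ are $(h^\beta\log^2n)^{1/d}$-close, and if $\beta>d-1$ they are $(h^{\beta-d+1}\log^2n)$-matched.*

*Proof.* Apply Lemma A.1 to $[-1,2]^d$ with $p$ a large multiple of $\log n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely all local errors are $O(h^\beta)$ for large $n$.

The proofs of Lemmas 3.1 and 4.2–4.4 remain valid if every $e_R$ is replaced by a common upper bound. For $2^{j-1}<n\le2^j$, freeze $h$ and the claimed accuracy $r\ge h$ at their values for $n=2^j$, and use the upper bound $Ch^\beta$. The excluded set then depends only on $f$ and $j$, and its length is $O(j^{-2})$. Almost every $\lambda$ lies in only finitely many of these sets. ∎

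## 5 Estimating the clusters when $\beta>d$

Above the threshold $d$, we can afford to exclude every level at which $f$ is nearly flat somewhere. Put $\kappa=(\beta-d)/(\beta-1)$.

**Theorem 5.1.** *Let $\beta>d$ and $r\le h_0$. For all $\lambda\in(0,L]$ outside a set of expected length $O((h^\beta/r)^\kappa)$, there is a diffeomorphism of $\mathbb R^d$ that maps $G_f(\lambda)$ onto $G_g(\lambda)$ and moves no point by more than $r$. Consequently,*
$$\mathcal R_{\rm set}(r),\ \mathcal R_{\rm clu}(r)\lesssim\min\{1,(h^\beta/r)^\kappa\},\qquad\mathcal R_{\rm num}\lesssim h_0^{\beta-d}.$$

*Proof.* Let $\rho=(2h^\beta/r)^{1/(\beta-1)}$, which is at least $h$ by (2). If $\rho>1$, we may exclude all of $(0,L]$. Otherwise, take the grid of side $\rho$ and write $\xi_Q=e_Q/h^\beta\ge1$.

Exclude $\lambda$ if some point $x$ of some cube $Q$ satisfies
$$|f(x)-\lambda|\le\xi_Q\rho^\beta\qquad\text{and}\qquad\|\nabla f(x)\|\le2\xi_Q\rho^{\beta-1}.$$
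By Lemma 4.1, the cube $Q$ excludes a set of length $O(\xi_Q\rho^\beta)$. By (2) and (3), the expected total length is $O(\rho^{\beta-d})=O((h^\beta/r)^\kappa)$.

Fix a remaining level $\lambda$, and let $f_t=f+t(g-f)$ for $t\in[0,1]$. If $f_t(x)=\lambda$ and $x\in Q$, then $|f(x)-\lambda|\le\xi_Qh^\beta$. Since $\lambda$ was not excluded,
$$\|\nabla f_t(x)\|>2\xi_Q\rho^{\beta-1}-\xi_Qh^{\beta-1}\ge\xi_Q\rho^{\beta-1}.$$
On the compact set $W=\{(x,t):f_t(x)=\lambda\}$, the vector field
$$v_t=-(g-f)\,\nabla f_t/\|\nabla f_t\|^2$$
therefore has norm at most $h^\beta/\rho^{\beta-1}=r/2$.

Multiply $v_t$ by a smooth cutoff with values in $[0,1]$ that equals one near $W$ and is compactly supported where $\nabla f_t\ne0$ and $\|v_t\|<r$. The resulting field is $C^1$ because $\beta>2$. Its flow from time $0$ to time $1$ is a diffeomorphism that moves no point by more than $r$.

Along a trajectory $x(t)$, the derivative of $f_t(x(t))$ vanishes near $W$. Hence $\{t:f_t(x(t))=\lambda\}$ is both open and closed in $[0,1]$, and the sign of $f_t(x(t))-\lambda$ is constant. The flow thus maps $G_f(\lambda)$ onto $G_g(\lambda)$.

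The two sets are then $r$-close and $r$-matched, and they have equally many clusters. Taking $r=h_0$ gives the bound on $\mathcal R_{\rm num}$. ∎

## 6 Lower Bound

We first construct a function with many plateaus at different heights. We then reduce estimation to testing, and finally choose the perturbations for each task.

We use two elementary facts about the Hölder norm. First, $\|s^\beta u(\cdot/s)\|_\beta\le\|u\|_\beta$ for $s\le1$. Second, a sum of smooth functions with disjoint supports has norm at most twice the largest norm of a summand.

**Lemma 6.1.** *Let $1\le m\le d$ and $J\ge0$ be integers. Put $\tau=2^{-J\max\{\beta,m\}}$ if $\beta\ne m$, and $\tau=2^{-Jm}/(J+1)^{m+1}$ if $\beta=m$. There is a smooth $S\ge0$ supported in $[1/4,3/4]^m$, with $\|S\|_\beta\lesssim1$, that is constant on each of $2^{mJ}$ disjoint cubes of side at least $2^{-J-2}$. Its values on these* plateaus *are $0,\tau,\dots,(2^{mJ}-1)\tau$.*

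*Proof.* Take $\eta_1,\dots,\eta_J>0$ with sum at most $1/2$. Generation $0$ is the cube $[1/4,3/4]^m$. To form generation $j$, split each cube of generation $j-1$ into $2^m$ equal cubes, and shrink each about its center by the factor $1-\eta_j$. Cubes of generation $j$ have side at least $2^{-j-2}$.

Label the children $R$ of each cube with distinct digits $a_R\in\{0,\dots,2^m-1\}$. For $R$ in generation $j$, choose a smooth $b_R\ge0$ that equals one on $R$, is supported in the interior of the unshrunk cube, and has $\|b_R\|_\beta\lesssim(\eta_j2^{-j})^{-\beta}$. Define
$$S=\tau\sum_{j=1}^J2^{m(J-j)}\sum_{R\text{ in generation }j}a_Rb_R.$$
On a cube of generation $J$, the value of $S/\tau$ is the integer whose base-$2^m$ digits are the labels of that cube and its ancestors. Moreover,
$$\|S\|_\beta\lesssim\tau2^{mJ}\sum_{j=1}^J2^{(\beta-m)j}\eta_j^{-\beta}.$$

If $\beta=m$, take $\eta_j=1/(2J)$. Otherwise, let $j^*=J$ for $\beta>m$ and $j^*=0$ for $\beta<m$. Take $\eta_j$ to be a small constant times $2^{-|\beta-m||j-j^*|/(2\beta)}$, so that the last sum is $O(2^{(\beta-m)j^*})$. In each case $\|S\|_\beta\lesssim1$. ∎

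Fix a smooth density $f_0$ supported in $[0,1]^d$ that equals one on $[1/4,3/4]^d$. Consider smooth functions $S\ge0$ and $\psi_{i,t}$, supported in $[1/4,3/4]^d$, whose Hölder norms are bounded in terms of $\beta$ and $d$. Here $i$ ranges over finitely many *sites*, and $t\in\{1,\dots,T\}$. For a vector $\omega$ with entries in $\{0,\dots,T\}$, put
$$F_\omega=f_0+S+\sum_{i:\,\omega_i\ne0}\psi_{i,\omega_i}.$$

Fix one of the three tasks. We call a level $\lambda>0$ *contested* if there is a site $i$ with the following property. Whenever $\omega$ and $\omega'$ differ only at $i$ and $\omega_i=0$, no set is a correct answer for both $G_{F_\omega}(\lambda)$ and $G_{F_{\omega'}}(\lambda)$.

**Lemma 6.2.** *Suppose the $\psi_{i,t}$ have disjoint supports and satisfy*
$$\int\psi_{i,t}=0,\qquad|\psi_{i,t}|\le1,\qquad n\int\psi_{i,t}^2\le\log(1+T).$$
*If $L$ is large enough in terms of $\beta$ and $d$, then the risk of the task is at least a constant times the length of the set of contested levels.*

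*Proof.* All $F_\omega$ are nonnegative and have the same integral $I$, with $1\le I\lesssim1$. For large $L$, the densities $F_\omega/I$ belong to $\Sigma$, and $\lambda/I\le L$ for every contested $\lambda$. Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,T\}$.

Fix a contested $\lambda$ and its site $i$, and condition on the other coordinates of $\omega$. Let $P_t$ be the law of the sample when $\omega_i=t$, and let $\bar P$ be the average of $P_1,\dots,P_T$. The perturbations have integral zero and disjoint supports, and $f_0+S\ge1$ on these supports. Hence the cross terms in the chi-squared divergence vanish, and
$$\chi^2(\bar P,P_0)\le\frac1{T^2}\sum_{t=1}^T\Big[\Big(1+\int\psi_{i,t}^2\Big)^n-1\Big]\le1.$$
The total variation distance between $\bar P$ and $P_0$ is therefore at most $1/2$.

Let $\mathcal E$ be the event that the estimate at level $\lambda/I$ is correct for $\omega_i=0$. On $\mathcal E$, it is wrong for every other value of $\omega_i$. It thus fails with probability at least $\frac12\big(P_0(\mathcal E^c)+\bar P(\mathcal E)\big)\ge\frac14$. Integrating over the contested levels, and bounding the supremum over $\Sigma$ below by the average over $\omega$, proves the lemma. ∎

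**Theorem 6.1.** *Let $L$ be large enough in terms of $\beta$ and $d$. If $\beta\notin\{d-1,d\}$, then:*

1. *$\mathcal R_{\rm set}(r)\gtrsim\min\{1,h^\beta/r^d\}$ for $r\ge h_0$, and $\mathcal R_{\rm num}\gtrsim\min\{1,h_0^{\beta-d}\}$.*
2. *$\mathcal R_{\rm clu}(r)\gtrsim\min\{1,h^{\beta-d+1}/r\}$ for $r\ge h_0$.*
3. *For $r\le h_0$, both $\mathcal R_{\rm set}(r)$ and $\mathcal R_{\rm clu}(r)$ are $\gtrsim\min\{1,(h^\beta/r)^\kappa\}$ if $\beta>d$, and $\gtrsim1$ otherwise.*

*If $\beta\in\{d-1,d\}$, the same bounds hold after division by $(\log n)^{d+1}$.*

*Proof.* We give the calculations for $\beta\notin\{d-1,d\}$. At the two remaining values, the only change is the logarithmic factor in the spacing $\tau$ of Lemma 6.1. It enters each bound at most once.

Let $\phi_m$ be a smooth function supported in $(-1/2,1/2)^m$, with integral zero and $|\phi_m|\le1$, that equals one on $[-1/8,1/8]^m$. Put $A=ch^\beta$ for a small constant $c\le1$. Each perturbation below is bounded by $A$ and supported in a cube of side $h$, so
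$$n\int\psi_{i,t}^2\le c^2(1+\log q).$$
In each construction we will have $\log(1+T)\gtrsim1+\log q$, with a constant independent of $c$. Lemma 6.2 then applies for small $c$.

The functions $F_\omega$ are smooth and finite in number. By Sard's theorem, after discarding a null set of levels, we may assume that all their level sets have finitely many clusters.

**Item 1.** Let $r\ge h_0$. Take $S$ from Lemma 6.1 with $m=d$ and the largest $J$ such that $2^{-J}\ge64r$. There are $\asymp r^{-d}$ plateaus, each of side at least $16r$, and their values have spacing $\tau\asymp r^{\max\{\beta,d\}}$.

Each plateau is a site. Pack $T=\lfloor r/h\rfloor^d$ cubes of side $h$ into its central cube of side $r$. By (2), $\log(1+T)\gtrsim1+\log q$. The perturbations are $A\phi_d((x-y)/h)$, where $y$ ranges over the centers of these cubes.

Let $a$ be the value of $f_0+S$ on the plateau, and let $a<\lambda\le a+A$. If $\omega_i=0$, the level set misses the plateau. Otherwise it contains a center $y$, whose distance from the complement of the plateau exceeds $2r$. It also has more clusters, because the clusters outside the plateau are unchanged.

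Thus $\lambda$ is contested for the level set task, by Claim A.1, and also for the counting task. These levels have total length
$$\gtrsim r^{-d}\min\{\tau,A\}\asymp\min\{1,h^\beta/r^d\},$$
where we used $h\le r$. For the counting task, take $r=h_0$.

**Item 2.** Keep the same plateaus. On each one, use coordinates $x=(x_1,x')$ with the origin at its center.

Apply Lemma 6.1 with $m=d-1$ and the largest $J'$ such that $2^{-J'}\ge h/r$. Center the resulting function, dilate it by $4r$, and multiply it by $r^\beta$. This gives a function $U_0$ supported in $[-r,r]^{d-1}$. It has $N'\asymp(r/h)^{d-1}$ plateaus of side at least $h$, and their values have spacing
$$\tau'\asymp r^\beta(h/r)^{\max\{\beta,d-1\}}\lesssim A.$$

Choose smooth functions $\theta$ and $\chi$ with values in $[0,1]$, where $\theta$ is supported in $(-1/2,1/2)^{d-1}$ and $\theta(0)=1$, and $\chi$ is supported in $(-5,5)$ and equals one on $[-4,4]$. On each original plateau, add to $S$ the function
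$$\chi(x_1/r)\Big(U_0(x')+\sum_yA\,\theta\big((x'-y)/h\big)\Big),$$
where $y$ ranges over the centers of the plateaus of $U_0$. This function has the form $r^\beta w(x/r)$ with $\|w\|_\beta\lesssim1$, so we still have $\|S\|_\beta\lesssim1$.

A site now consists of an original plateau and a center $y$. Its perturbations are
$$-A\,\phi_1\big((x_1-s_t)/h\big)\,\theta\big((x'-y)/h\big),\qquad t=1,\dots,T=\lfloor r/h\rfloor,$$
where the $s_t$ are the centers of non-overlapping intervals of length $h$ in $[-r/2,r/2]$. Again $\log(1+T)\gtrsim1+\log q$.

Fix a site $i$, let $a$ be as in item 1, and put $b=U_0(y)$. We show that every $\lambda\in(a+b,a+b+A]$ is contested.

Let $B=[-5r,5r]^d$. On the part of the plateau outside the interior of $B$, we have $F_\omega=a<\lambda$. Hence every cluster that meets the plateau lies in $B$. Call a cluster *long* if it lies in $B$ and meets both $\{x_1\ge r\}$ and $\{x_1\le-r\}$. Within $B$, the function $F_\omega$ does not depend on $x_1$ for $r\le|x_1|\le4r$. A long cluster therefore meets both $\{x_1\ge4r\}$ and $\{x_1\le-4r\}$.

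It follows that a long cluster has diameter at least $8r$, and that any cluster of any $G_{F_{\omega'}}(\lambda)$ that is $2r$-close to it is also long. By Claim A.1, applied in both directions, two of our level sets that have a common correct answer have equally many long clusters.

Now consider the column $D=[-5r,5r]\times(y+[-h/2,h/2]^{d-1})$. On its boundary $F_\omega\le a+b<\lambda$, so every cluster lies either inside or outside $D$. The clusters outside do not depend on $\omega_i$. If $\omega_i=0$, the segment $[-4r,4r]\times\{y\}$ lies in a long cluster inside $D$. If $\omega_i=t\ne0$, then $F_\omega=a+b$ on the slice $D\cap\{x_1=s_t\}$, so $D$ contains no long cluster. The numbers of long clusters differ, and $\lambda$ is contested.

By Claim A.2, the contested levels have length
$$\gtrsim r^{-d}\min\{\tau,N'\tau'\}\asymp\min\Big\{r^{\max\{\beta-d,0\}},\ r^{\beta-d}(h/r)^{\max\{\beta-d+1,0\}}\Big\}.$$
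For $\beta<d-1$, the right-hand side equals $1$. For $\beta>d-1$, it equals $\min\{1,h^{\beta-d+1}/r\}$ because $h\le r$.

**Item 3.** Let $r\le h_0$. By monotonicity in $r$, items 1 and 2 give the lower bound $\min\{1,h_0^{\beta-d}\}$ for both risks. This suffices if $\beta\le d$ or if $q$ is bounded by a constant. We may therefore assume that $\beta>d$ and that $q$ is large in terms of $c$. In particular, $h\ge24r$ by (2).

Let $\rho=2^{-J}$ be the largest power of two not exceeding $\min\{1,(A/3r)^{1/(\beta-1)}\}$. Put $\gamma=\rho^{\beta-1}$ and $M=\lfloor\rho/8h\rfloor$. Then $3r\gamma\le A$. We have $h/r\ge q$ and $1/h\ge n^{1/(4\beta+2d)}\ge q^{1/(4\beta+2d)}$. For large $q$, these inequalities give $M\ge q^{1/(8\beta+4d)}$.

Take $S$ from Lemma 6.1 with $m=d$ and this $J$. Fix a smooth $w\ge0$ supported in $(-1/8,1/8)^d$ that equals $1+x_1$ on $[-1/16,1/16]^d$. Add a centered copy of $\rho^\beta w(x/\rho)$ to $S$ on every plateau. On the central cube of side $\rho/8$, the function $f_0+S$ now has the form $a+\gamma x_1$.

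Place a grid of $M^d$ cubes of side $h$ in this central cube, and group them into $M$ slabs by their first coordinate. Each slab is a site. Its $T=M^{d-1}$ perturbations are $A\phi_d((x-y)/h)$, where $y$ ranges over the centers of its cubes. The bound on $M$ gives $\log(1+T)\gtrsim1+\log q$.

Fix a site $i$ whose centers have first coordinate $y_1$, and let $\lambda=a+\gamma s$ with $s\in[y_1,y_1+h/8]$. Suppose $\omega'_i$ selects the center $y$, and put $z=(s-3r,y_2,\dots,y_d)$. Since $A\ge3r\gamma$, the set $G_{F_{\omega'}}(\lambda)$ contains the box
$$\{x:\|x-y\|_\infty\le h/8,\ x_1\ge z_1\}.$$
This box contains $z$ and has diameter at least $h/4>3r$.

If instead $\omega_i=0$, then $F_\omega=a+\gamma x_1<\lambda$ on the closed ball of radius $2r$ around $z$. By Claim A.1, $\lambda$ is contested for both tasks.

Each plateau thus gives $M$ intervals of length $\gamma h/8$ with spacing $\gamma h$. By Claim A.2, the contested levels have length
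$$\gtrsim\rho^{-d}\min\{\rho^\beta,M\gamma h\}\asymp\rho^{\beta-d}\asymp\min\{1,(h^\beta/r)^\kappa\}.\qquad∎$$

## A Helper lemmas and claims

**Lemma A.1.** *Let $g$ have any bandwidth $h\le1$, and let $Q$ be a cube of side $s$. If $\max\{2,\log(2+s/h)\}\le p\lesssim nh^{2\beta+d}$, then $(\mathbb Ee_Q^p)^{1/p}\lesssim h^\beta$.*

*Proof.* Taylor expansion and the moment conditions on $K$ give $|\mathbb Eg-f|\lesssim h^\beta$. If $\beta>1$, they also give $\|\nabla\mathbb Eg-\nabla f\|\lesssim h^{\beta-1}$.

Let $Y=g-\mathbb Eg$. For a fixed multi-index $\alpha$, the variable $h^{|\alpha|}\partial^\alpha Y(x)$ is an average of $n$ independent centered variables, each with magnitude and variance $O(h^{-d})$. By Bernstein's inequality, its $L^p$ norm is
$$\lesssim\sqrt{p/(nh^d)}+p/(nh^d)\lesssim h^\beta.$$

On a cube $R$ of side $h$, the fundamental theorem of calculus in each coordinate gives
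$$\sup_R|u|\le h^{-d}\sum_{\alpha\in\{0,1\}^d}\int_Rh^{|\alpha|}|\partial^\alpha u|.$$
Apply this to $u=Y$ and to each $u=h\,\partial_jY$. By Minkowski's inequality, each supremum has $L^p$ norm $O(h^\beta)$. Finally, $Q$ is covered by at most $(2+s/h)^d$ such cubes. Taking the maximum over them multiplies the $L^p$ bound by at most $(2+s/h)^{d/p}=O(1)$. ∎

**Lemma A.2** ([Yom83]; see [YC04, Chapter 4]). *For all $m$ and $k$ there is a constant $C$ with the following property. For every polynomial $P$ of degree at most $k$ in $m$ variables, the set $\{x\in[0,1]^m:P(x)\ge0\}$ has at most $C$ connected components. Any two points of one component are joined within it by a path of length at most $C$.*

**Claim A.1.** *If some set is $r$-close to both $G$ and $G'$, then $G$ and $G'$ are $2r$-close. If some set is $r$-matched to both, then the clusters of $G$ of diameter greater than $3r$ can be mapped injectively to clusters of $G'$ that are $2r$-close to them.*

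*Proof.* The first statement is the triangle inequality. For the second, a cluster of $G$ of diameter greater than $3r$ is paired with a cluster of the intermediate set. That cluster has diameter greater than $r$, so it is paired in turn with a cluster of $G'$. Compose the two pairings. ∎

**Claim A.2.** *Let $A\ge c\tau'$ with $0<c\le1$. The union of the intervals $i\tau+j\tau'+(0,A]$ over integers $0\le i<N$ and $0\le j<N'$ has length at least $cN\min\{\tau,N'\tau'\}$.*

*Proof.* For every $x\le N'\tau'$, the intervals with $i=0$ cover at least a fraction $c$ of $(0,x]$. Take $x=\min\{\tau,N'\tau'\}$. The $N$ translates $i\tau+(0,x]$ are disjoint. ∎
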